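# M-Convex Functions Induced by Matchings Are Not Closed under Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum cost b-matchings give the standard examples of M-convex functions on constant-parity jump systems: the degrees of some vertices are the variables, and the other degrees are fixed. We show that this class is not topologically closed. On a fixed, very large, finite ground set there is an M-convex function that is a limit of functions induced by weighted bipartite matchings, but is induced by no finite graph. This holds even for nonbipartite graphs with integer capacities and convex costs. Hence no system of exchange inequalities, finite or infinite, characterizes the matching examples, and the valuated gammoids on this ground set do not form a closed set.

## 1 Introduction

M-convexity on jump systems was introduced by Murota [11] to isolate the property that makes weighted factor problems tractable. Murota and Tanaka [12] proved that capacitated b-matchings with convex costs have this property, and analyzed steepest descent for minimization. Polynomial time minimization is due to Shioura and Tanaka [14].

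It is natural to ask which further axioms single out the matching examples. Some are needed. Matchings satisfy a stronger exchange property (Ostrovsky and Paes Leme [13], Kobayashi [7]), and there are even delta-matroids that come from no graph (Kazda, Kolmogorov, and Rolínek [6]). Husić, Loho, Smith, and Végh [5] showed that a much wider class of constructions also misses some valuated matroids. On the positive side, Fink and Olarte [3] described the presentations of transversal valuated matroids. The general problem is harder because a graph may have any number of hidden vertices.

In this paper we show that no axioms of the usual kind suffice. Exchange axioms are closed conditions, whereas the functions induced by matchings, on a suitable fixed domain, do not form a closed set (Theorem 4.1). Our example is the value function of an infinite self-similar flow network. We prove that its finitely many values force every realization to contain infinitely many nodes.

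The result also bears on the size of realizations. Without weights, the size can be bounded in terms of the number of terminals [2][8][16]. Eppstein and Vazirani [2] asked whether this remains true with weights, and Wahlström [15] repeated the question. A size bound would imply closedness, so the answer is negative. The closest earlier result known to us is the unboundedness of exact multicommodity flow sparsifiers, due to Krauthgamer and Mosenzon [9]. There a polytope of arbitrary complexity must be preserved, while here it is a fixed finite list of numbers.

Section 2 contains the definitions. Section 3 constructs the network, and Section 4 defines the limit function. Section 5 proves that no finite graph induces it. Two auxiliary proofs are given in the appendices.

## 2 Definitions and Fundamental Properties

Let $T$ be a finite set. We need only functions $f:J\to\mathbf R$ with $\emptyset\ne J\subseteq\{0,1\}^T$, and we put $f=+\infty$ outside $J$. We call $J$ *constant-sum* if $\sum_s x(s)$ is constant on $J$.

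**Definition 2.1.** The function $f$ is *M-convex* if, whenever $x,y\in J$ differ in a coordinate $s$, they differ in another coordinate $s'$ such that $f(x)+f(y)\ge f(x')+f(y')$. Here $x',y'$ arise from $x,y$ by flipping both coordinates.

**Definition 2.2.** Consider a finite graph $(V,E)$, with loops allowed and $T\subseteq V$. It has capacities $\kappa\in\mathbf Z_+^E$, convex costs $\psi_e:\mathbf R\to\mathbf R$, and degrees $d\in\mathbf Z_+^{V\setminus T}$. It *induces* $f$ if, for all $x\in\{0,1\}^T$,
$$f(x)=\min\Big\{\sum_e\psi_e(\mu(e))\ \Big|\ \mu\in\mathbf Z^E,\ 0\le\mu\le\kappa,\ \deg_\mu=x\text{ on }T,\ \deg_\mu=d\text{ off }T\Big\}.$$
If $\kappa=1$, $d=1$, and the costs are linear, we call $f$ a *matching function*.

Induced functions are M-convex, by fixing coordinates in [12, Remark 3.2]. Up to sign, the matching functions of bipartite graphs with $T$ in one color class are the *valuated gammoids* [5].

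A *network* is a digraph $(V,A)$ with unit capacities, real costs $w$, supplies $d\in\mathbf Z^V$, and terminals $T\subseteq V$. A terminal either has supply $0$ and one incident arc, which leaves it, or has supply $-1$ and at most one incident arc, which enters it. The *value function* of a finite network is
$$g(x)=\min\{\langle w,\varphi\rangle\mid\varphi\in\{0,1\}^A,\ \partial\varphi=d+x\},$$
where $\partial$ is outflow minus inflow and $x$ is extended by zero.

**Lemma 2.3.** *Up to additive constants:*

(1) *The value function of a finite network with zero supplies outside $T$ is the matching function of a bipartite graph with $T$ in one color class.*

(2) *An induced function with constant-sum domain is the value function of a finite network.*

The proof is in Appendix A.

The *residual graph* of a flow contains the unused arcs, and the reverses of the used arcs with negated costs. A potential $p$ is *feasible* for it if $w(v,v')+p(v)-p(v')\ge0$ on all its arcs.

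**Lemma 2.4.** *Let $q\in\mathbf R^T$. Then $q$ extends to a potential that is feasible for the residual graph of every optimal flow for every minimizer of $g(x)+\langle q,x\rangle$.*

*Proof.* Take one such flow. Its residual graph has no negative cycle, and a path between terminals $s,s'$ costs at least $q(s')-q(s)$. Add a root, with arcs of costs $q(s)$ to and $-q(s)$ from each terminal $s$. No negative cycle arises, so there is a feasible potential vanishing at the root, and it extends $q$. Complementary slackness gives the claim for the other flows. ■

## 3 A Self-Similar Network

We first construct a periodic graph, the *pattern*. It is a union of two-way infinite paths, called *lanes*, of five classes. Classes $1,3,5$ are called *bottom*, *middle*, and *top*.

A *junction* is an arc shared by two lanes, which traverse it in opposite directions. It is oriented along the lane of lower class. Every node belongs to exactly one junction. Consecutive junctions of a lane are joined by a *lone arc*, oriented along the lane.

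Put $(\tau_1,\dots,\tau_6)=(0,5,5,45,45,80)$. For $1\le j\le6$ and each *time* $t\in\mathbf Z$ there are *ordinary* junctions $a_j(t)$ and $b_j(t)$, called odd or even according to $j$. Both ends of $a_j(t)$ have coordinates
$$(u,v)=(t+3j,\ t-\tau_j+50).$$
For $b_j(t)$ the two coordinates are interchanged.

For each $\theta$ modulo $100$ there are three lanes, obtained by repeating the following words with period $100$:

- middle: $a_1(\theta+\tau_1),\dots,a_6(\theta+\tau_6),\ b_1(\theta+50+\tau_1),\dots,b_6(\theta+50+\tau_6)$;
- bottom: $a_1(\theta),*,a_2(\theta),\ a_5(\theta+20),*,a_6(\theta+20),\ a_3(\theta+61),*,a_4(\theta+60)$;
- top: the bottom word with $b$ in place of $a$.

Each $*$ is an *auxiliary* junction. Suppose it lies between $e$ and $e'$ on a bottom lane. It has the time of $e'$, and both ends have $u=u(e')-1$. The bottom lane enters it with $v=v(e)$ and leaves it with $v=v(e')$, a decrease of $5$, $35$, or $41$. Its translates by multiples of $100$ form a lane of class $4$. Interchanging $u,v$ defines the auxiliary junctions on top lanes, which form the lanes of class $2$.

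Put $v^\circ=v(e')$ at both ends of an auxiliary junction on a bottom lane, and $v^\circ=v$ elsewhere. Define $u^\circ$ symmetrically.

We next assign costs. Let $P=10^{12}$, let $n$ be a sufficiently large integer, and define $\delta,\lambda\in(0,1)$ by
$$\delta^2-n\delta+1=0,\qquad\lambda=1-\delta.\tag{3.1}$$
Define a continuous increasing function $F<0$ by
$$F(\xi)=\xi-P/\delta\quad(0\le\xi\le P),\qquad F(\xi+P)=\lambda F(\xi).$$
On $[0,P)$ let $\varepsilon(t)$ equal $\delta,-\delta,\delta^2,-\delta^2$ on the intervals $[1000i,1000i+100)$ for $i=1,2,3,4$, respectively, and zero elsewhere. Extend it by $\varepsilon(t+P)=\lambda\varepsilon(t)$. Define five potentials by
$$(p_1,\dots,p_5)=(-100F(u),\ -F(u^\circ),\ 0,\ F(v^\circ),\ 100F(v)),$$
except that $\varepsilon(t)$ is subtracted from $p_1$ at $a_1(t)$ and added to $p_5$ at $b_1(t)$.

An arc on a lane of class $c$ has cost $p_c(\text{head})-p_c(\text{tail})$. Both lanes give cost zero to a junction. The time shift $\sigma$ by $P$ multiplies all potentials and costs by $\lambda$.

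For $0\le c\le5$, let $\varphi_c$ send one unit along each lane of class at most $c$, and let $D_c$ be its residual graph. The *$c$-length* of an arc or walk is its cost reduced by $p_c$.

The construction has a *mirror symmetry*. It interchanges $a$ with $b$, $u$ with $v$, class $c$ with class $6-c$, $p_c$ with $-p_{6-c}$, and $D_c$ with the reverse of $D_{5-c}$. We use the mirror images of definitions and statements without repeating them.

**Lemma 3.1.** (1) *The potential $p_c$ is feasible for $D_{c-1}$ and $D_c$.*

(2) *The arcs of $c$-length zero form disjoint subpaths of lanes. A lone arc of class other than $c$ with an end on a lane of class $c$ has positive $c$-length.*

(3) *Suppose that a junction joins a lane of class $c$ to a lane $R$ of lower class. A path in $D_c$ that arrives there along $R$ cannot continue along $R$.*

*Proof.* On a lone arc of class $i$ we need $\Delta p_j\le\Delta p_i$ for $j<i$, and $\Delta p_j\ge\Delta p_i$ for $j>i$. First replace $F$ by the identity and $\varepsilon$ by zero.

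- On a middle lane, $\Delta u,\Delta v\ge0$. We have $\Delta u>0$ exactly when an end is an $a$-junction, and $\Delta v>0$ exactly when an end is a $b$-junction.
- On a bottom lane, $(\Delta u,\Delta v)$ is one of $(1,0)$, $(2,0)$, $(29,-20)$, $(32,116)$, $(31,85)$, and $\Delta v^\circ\ge-41$.
- On a lane of class $4$, $\Delta u=\Delta v^\circ=100$ and $\Delta v\ge59$.

In the last two cases all required inequalities are strict. The actual $F$ and $\varepsilon$ preserve the equalities, and for large $n$ they preserve the strict inequalities.

Across a junction all potentials are constant, except that $p_5$ or $p_1$ decreases along an auxiliary junction. This is the required sign, so (1) and (2) follow. In (3), the path runs backward along $R$, while the junction is directed forward along $R$. ■

The graph $D_5$ contains a two-way infinite path, the *chain*. Its ordinary $b$-junctions are
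$$\cdots\to b_6(t)\to b_5(t)\to b_4(t)\to b_3(t+1)\to b_2(t+1)\to b_1(t+1)\to b_6(t+1)\to\cdots.$$
Steps from even to odd junctions run backward along top lanes. The steps to $b_4$ and $b_2$ run backward along middle lanes. The remaining step is
$$b_1(t)\to a_6(t+30)\to a_5(t-5)\to a_2(t-25)\to a_1(t-30)\to b_6(t).\tag{3.2}$$
It runs backward along a middle lane, a bottom lane (from $a_5$ to $a_2$), and another middle lane. Thus the chain advances in time although it always moves against the lanes.

Where $F$ has slope one, the step (3.2) has $5$-length $1400+\varepsilon(t)$, and each of the other two middle steps has $5$-length $300$. The *parent* of an ordinary $b$-junction is the preceding one on the chain. The mirror chain defines parents of $a$-junctions.

The *rails* of $D_c$ are the lanes of class $c+1$ if $1\le c\le4$, and the chain if $c=5$.

**Lemma 3.2.** *For $1\le c\le5$ there is a positive function $\pi$ on the nodes, with $\pi\circ\sigma=\lambda\pi$, such that every arc $(z,z')$ of $D_c$ has $c$-length at least $\pi(z)-\pi(z')$. Equality holds along rails. The inequality is strict for every other lone arc leaving a junction of a rail.*

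*Proof.* For $c\le4$ take $\pi=p_c-p_{c+1}$ and apply Lemma 3.1.

For $c=5$, define a height $h$. On top lanes it is the time. At $a_1(t),\dots,a_6(t)$ it is $t$ plus $30,25,32,-1,5,-30$, respectively. At an auxiliary junction between $e,e'$ on a bottom lane, it is $h(e)+2$ at the end next to $e$ and $h(e')-2$ at the other end.

The words defining the lanes show that $h$ is nondecreasing along the chain. It decreases by at least $2$ along every other lone arc of $D_5$, and along the auxiliary junctions of bottom lanes.

At both ends of a junction met by the chain, let $\pi$ be the remaining $5$-length of the chain. This is a convergent series. At any other node $z$, put $\pi(z)=\pi(b_1(h(z)))$. A decrease of $h$ by at least $2$ strictly increases $\pi$, which proves the assertion. ■

**Lemma 3.3.** *Fix $\eta>0$. Consider walks in $D_c$ that start at a node $z$, have $c$-length at most $(1-\eta)\pi(z)$, and end with an arc of positive $c$-length. Their numbers of arcs are bounded independently of $z$.*

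*Proof.* Using $\sigma$, assume that $z$ has time in $[0,P)$. Along the walk $\pi\ge\eta\pi(z)$, which bounds the times from above. Arcs of positive length become arbitrarily long as time decreases, which bounds their times from below. By Lemma 3.1(2) the whole walk stays in a fixed finite graph, and this graph has no cycle of length zero. ■

From now on, *bounded* means bounded by a constant depending only on the pattern and its costs. Choose $K$ much larger than the finitely many such constants occurring below. Then choose $m$ with $mP>1000K$.

The *lane graph* has the lanes as vertices, and the junctions modulo $\sigma^m$ as edges. A finite cover $\mathcal L$ of it defines a cover $G$ of the pattern. Namely, take a copy of a lane for each vertex, and for each edge glue the two copies along the corresponding junctions. All the preceding data lift to $G$, and $\sigma^m$ acts on $G$, preserving each lane. Lemmas 3.1–3.3 hold in $G$ with the same constants.

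**Lemma 3.4.** *The cover can be chosen with the following properties.*

(1) *Neither $\mathcal L$ nor $G$ has an undirected cycle of length at most $K$.*

(2) *Each lift of the chain or its mirror image runs periodically around a cycle of $\mathcal L$. No path of length at most $K$ outside this cycle joins two of its vertices.*

The proof is in Appendix B. Henceforth lanes, rails, and $D_c$ refer to $G$.

## 4 The Limit Function

Subdivide every arc joining a node of negative time to one of nonnegative time. Halve its cost, and give the new node the average of the potentials at the ends. These new nodes separate $G$ into a past $G^-$ and a future $G^+$.

For large $j$, form a finite network $G_j$ from $G^+$ by contracting all nodes of time at least $j$ and deleting loops. For each lane, add a sink reached from the contracted node by an arc of cost zero. Let $T$ consist of the subdividing nodes and the sinks. It does not depend on $j$.

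Let $f_j$ be the value function of $G_j$. Each $\varphi_c$ gives a flow in $G_j$ that uses the sinks of the lanes of class at most $c$. Denote its terminal vector by $x_c$.

The domains of the $f_j$ decrease, so they eventually equal a nonempty constant-sum set $J$. The finite values are uniformly bounded, because the costs in $G^+$ are absolutely summable. Passing to a subsequence, we obtain $f_j\to f$ on $J$. Since M-convexity is a closed condition, $f$ is M-convex.

**Theorem 4.1.** *The M-convex function $f$ is a limit of matching functions on $J$ of bipartite graphs with $T$ in one color class. It is not induced by any finite graph.*

The first assertion follows from Lemma 2.3(1). The second is proved in Section 5.

**Corollary 4.2.** *Neither the induced functions on $J$ nor the valuated gammoids on $J$ form a closed subset of $\mathbf R^J$. In particular, neither class is defined by a family of non-strict inequalities between continuous functions of the values.*

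Exchange axioms are inequalities of this kind, since a finite choice can be written as a minimum.

**Corollary 4.3.** *There is no $N$ such that every matching function on $T$ is the matching function of a graph with at most $N$ vertices.*

*Proof.* For a fixed graph, the matching function is piecewise linear in the weights, so its range is a finite union of closed polyhedral cones. Only finitely many simple graphs have at most $N$ vertices. Such a bound would therefore make $f$ a matching function. ■

## 5 Nonexistence of a Finite Realization

Suppose that $f$ is induced. By Lemma 2.3(2), it is the value function of a finite network, up to a constant. Glue this network to $G^-$ at the subdividing nodes, and call the result $\hat G$.

**Lemma 5.1.** *There are flows $\hat\varphi_0,\dots,\hat\varphi_5$ in $\hat G$, with residual graphs $\hat D_c$, having the following properties.*

(1) *Every potential $Y$ that is feasible for $D_c$ and tends to zero as time tends to $+\infty$ agrees on $G^-$ with a potential $\hat Y$ feasible for $\hat D_c$. One can choose $\hat p_c$ feasible for both $\hat D_{c-1}$ and $\hat D_c$.*

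(2) *The difference $\hat\varphi_c-\hat\varphi_{c-1}$ consists of arc-disjoint paths $\hat Z$ in $\hat D_{c-1}$, one for each lane $Z$ of class $c$. Their arcs have zero cost reduced by $\hat p_c$. At times below $-100$, the path $\hat Z$ coincides with $Z$.*

*Proof.* In $G_j$, give $Y$ the value zero at the contracted node and the sinks. Feasibility can fail only on the arcs at the contracted node. Their number does not grow with $j$, and the violations tend to zero. Hence $x_c$ minimizes $f(x)+\langle Y,x\rangle$.

Let $\hat\varphi_c$ equal $\varphi_c$ on $G^-$ and an optimal flow for $x_c$ on the finite network. Lemma 2.4 gives (1).

For $c=1,\dots,5$ in turn, decompose $\hat\varphi_c-\hat\varphi_{c-1}$ into simple paths from the infinite past to the sinks, and cycles. All their arcs are tight for $\hat p_c$. Remove the cycles from $\hat\varphi_c$. They have cost zero, so all feasible potentials remain feasible.

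Time never drops by more than $30$ along a lane. A node of time below $-100$ therefore lies on the infinite initial parts of its lanes in $G^-$, where the decomposition is forced. ■

A walk in $\hat D_{c-1}$ or $\hat D_c$ that uses no arc of a path of class $c$ lies in both graphs. We use this repeatedly.

Let $e$ be a junction of lanes $Z,Z'$ of classes $i,j$. A *mark* of $e$ is a common node of $\hat Z,\hat Z'$ at which $\hat p_i-\hat p_j=(p_i-p_j)(e)$. For ordinary $e$, let $e^*$ be its first mark along its bottom or top lane. Our aim is to show that every junction has a mark.

The $c$-length of a walk in $\hat G$ is its cost reduced by $\hat p_c$, with one convention. At an endpoint regarded as a mark of an ordinary junction $e$, we use $\hat p_i+(p_c-p_i)(e)$ instead of $\hat p_c$. Here $i$ is either class of $e$. This changes nothing if $e$ lies on a lane of class $c$.

A *copy* of a walk in $G$ follows the corresponding lanes and changes lanes at marks of the same junctions. By telescoping, it has the same $c$-length as the original.

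We call a junction *settled* if it satisfies the applicable condition below, or its mirror image.

- **(S1)** An odd $a$-junction $e$ with parent $e'$ has a chosen mark $\hat e$. Its bottom lane, taken backward from $e'^*$ to $\hat e$, lies in $\hat D_3$.
- **(S2)** An even $b$-junction $e$ with grandparent $e''$ has a chosen mark $\hat e$. There is a walk in $\hat D_5$ from $\hat e''$ to $\hat e$ with the same $5$-length as the chain.
- **(S3)** For the auxiliary junction between $e$ and $e'$ in (S1), the walk in (S1) meets a path of class $4$. The first node where it does so is a mark of that junction.

Junctions of time below $-500$ are settled by their own nodes and paths in $G^-$. We settle the other ordinary junctions in order of time, with parents before children. An auxiliary junction of time $t$ is treated just after the ordinary junctions of time $t+200$.

A junction has *scale* $k$ if its time lies in $kP+[P/2,3P/2)$. At scale $k$ we subtract $kP$ from times and divide lengths by $\lambda^k$. Lemmas 5.2–5.6 concern one scale, and assume that all junctions of time at most $6000$ are settled. They are proved together by induction on $k$. Lemmas 5.4 and 5.6 are used inductively only for these old junctions, which have smaller scale. For $k<0$, the old nodes and paths of $G^-$ serve directly.

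Put $B=10^4P$. A *source anchor* for class $c$ is a junction with time in $[5000,5100)$ whose type is $a_1$ for $c=1,2$, is $b_1$ for $c=3,4$, and is $b_2$ for $c=5$. *Sink anchors* are the mirror images. They have type $a_1$ for $c=3$, and type $b_1$ for $c=4,5$.

A *route* is an undirected path in $G$, with times in $[4900,1.6P]$, consisting of at most twenty lane segments and at most one chain segment. A number in $[0,B]$ is *admissible* if it is an integer or the $c$-length of a directed route.

The following lemma is the key step. It transfers lower bounds on distances from $G$ to $\hat G$ without any error.

**Lemma 5.2.** *Let $e$ be a source anchor for class $c$, and let $Z$ be a lane of class $c$. If $c=5$, assume that $Z$ is at bounded distance from $e$ in $\mathcal L$. Let $\beta$ be admissible. If all paths from $e$ to $Z$ in $D_c$ have $c$-length at least $\beta$, then so do all walks from $\hat e$ to $\hat Z$ in $\hat D_c$.*

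*Proof.* We first construct in the pattern a walk $\Omega$ in $D_c$, from a node $z_0$ of a rail to $e$, whose $c$-length is exactly $\pi(z_0)-\beta$. Begin with the following base walk, starting at a time between $300$ and $700$.

- For $c=2$, follow the middle lane of $e$. For $c=4$, follow its top lane. For $c=5$, follow the chain.
- For $c=1$, start at an auxiliary junction and follow its top lane to the next $b$-junction, chosen on the middle lane of $e$. Then follow that middle lane.
- For $c=3$, start at an auxiliary junction and go backward along its bottom lane to a junction $a_3$. Go backward along the middle lane to the preceding $b_1$, chosen on the top lane of $e$. Then follow that top lane.

At a junction of the type of $e$ we can insert a *loop*. It runs backward along the lane of class at most $c$ (the top lane if $c=5$) to the translate by $-100$, and returns along the base walk. Put $\ell=10^4$ for $c\le4$ and $\ell=2\cdot10^5$ for $c=5$. By the choice of $\varepsilon$, there are loops of lengths
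$$\ell,\qquad\ell\pm\delta,\qquad\ell\pm\delta^2,$$
all at times below $4300$. Each can be repeated any number of times.

There is also a second base walk. It continues past $e$ to the translate by $100$ and returns as in a loop. The two base walks arrive at $e$ along different lanes.

For either base walk, the total length that the loops must supply has the form
$$S=\gamma P/\delta+i_0+i_1\delta+i_2\delta^2+i_3\delta^3.$$
Here $\gamma\in\{1,99,2000\}$, the $i_j$ are integers bounded independently of $n$, and $|i_3|\le10^4$. Indeed, only the slopes $1$ and $1-\delta$ of $F$ occur. A term $\delta^3$ comes only from a perturbation at an end of a lane segment or on a chain segment. For $c=5$, the number $\delta\pi(z_0)$ is the length of one period of the chain.

Write $\gamma Pn+i_0=N\ell+r$ with $0\le r<\ell$. By (3.1),
$$1/\delta=n-\delta,\qquad 1=n\delta-\delta^2,\qquad\delta^3=n\delta^2-\delta.$$
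Therefore $S=N\ell+j_1\delta+j_2\delta^2$ for integers $j_1,j_2$ with
$$|j_1|+|j_2|\le(\ell+10^4)n+O(1)\le N$$
for large $n$. So $N$ loops have total length exactly $S$. The resulting walk $\Omega$ has a bounded number of arcs.

Lift $\Omega$ to $G$ so that it ends at $e$, and let $\Lambda$ be the rail on which it starts. Its image in $\mathcal L$ does not backtrack. The two choices of base walk lie on opposite sides of the edge $e$ in the local tree given by Lemma 3.4. Choose the side not containing $Z$. If $Z$ is outside this tree, choose either side.

We claim that no path in $D_c$ from a node $z\in\Lambda$ to $Z$ has $c$-length less than $\pi(z)$. Suppose that one does. We may assume that it meets $\Lambda$ and $Z$ only at its ends. Its first lone arc gives a strict inequality in Lemma 3.2, so by Lemma 3.3 it has a bounded number of arcs. By Lemma 3.4 it passes through a translate of $e$ under a power of $\sigma^m$.

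Translate the path so that it passes through $e$ itself. This preserves $Z$ and the assumed inequality. It also preserves $\Lambda$, which is clear for a lane. For a chain, the translate runs around the same cycle of $\mathcal L$ and passes near $\Omega$ within bounded time. Since $mP$ is large, it shares a $b$-junction with $\Lambda$, and so equals $\Lambda$.

As $G$ has no short cycles, the path agrees up to $e$ with the part of $\Omega$ after $\Lambda$. Its remaining length is then less than $\beta$, contrary to the hypothesis. This proves the claim.

With distances measured by $c$-length in $D_c$, define
$$y(z')=\min\Big\{0,\ \inf_{z\in\Lambda}\big(\operatorname{dist}(z,z')-\pi(z)\big)\Big\}.$$
Then $Y=p_c+y$ is feasible for $D_c$, and $-\pi\le y\le0$. Thus Lemma 5.1 applies to $Y$. We have $y=-\pi$ on $\Lambda$, and $y=0$ on $Z$ by the claim.

The reverse of $\hat Z$ lies in $\hat D_c$ and is tight for $\hat p_c$. Hence $\hat Y-\hat p_c$ is nondecreasing along $\hat Z$. It vanishes in the distant past, so it is nonnegative on $\hat Z$.

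Finally, take $z\in\Lambda$ in the distant past. There is a walk in $\hat D_c$ from $z$ to $\hat e$ of $c$-length $\pi(z)-\beta$. For $c\le4$ it is a copy of $\Lambda$ followed by $\Omega$, supplied by (S1), (S3), and Lemmas 5.4 and 5.6 for old junctions. For $c=5$ it consists of the walks (S2) and reversed segments of top lanes.

Append to it any walk of $c$-length $\alpha$ from $\hat e$ to $\hat Z$. Feasibility of $\hat Y$ gives $0\le-\beta+\alpha$. ■

**Lemma 5.3.** *Let $c\in\{3,4,5\}$, and let a route $R$ join a source anchor to a sink anchor. Let $W$ be a walk of $c$-length less than $B$ between their chosen marks. Suppose that $W$ meets a path $\hat Z$ of class $c$ at $z$, lies in $\hat D_c$ before $z$, and lies in $\hat D_{c-1}$ after $z$.*

*Then $R$ meets $Z$. Its part before $Z$ is directed in $D_c$, and its part after $Z$ is directed in $D_{c-1}$. Each is at most as long as the corresponding part of $W$.*

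*Proof.* Both parts of $W$ have nonnegative length. This follows from Lemma 5.2 and its mirror image with $\beta=0$, except for the first part when $c=5$. That part starts on a top lane, so feasibility of $\hat p_5$ suffices.

Both parts are thus shorter than $B$. Apply the mirror image of Lemma 5.2, and then the lemma itself, with $\beta=B$. We obtain a path in $D_{c-1}$ from $Z$ to the sink anchor and a path in $D_c$ from the source anchor to $Z$, both shorter than $B$. We may assume that each meets $Z$ only once. They have boundedly many arcs, by Lemma 3.3.

These paths, the segment of $Z$ between them, and $R$ form a tree. If $R$ missed $Z$, the two paths would traverse the same lone arc next to $Z$ in opposite directions. This is impossible, since that arc has the same direction in $D_c$ and $D_{c-1}$.

The two paths are therefore the stated parts of $R$. Their lengths are admissible, and Lemma 5.2 and its mirror image give the inequalities. ■

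**Lemma 5.4.** (1) *Let $W$ join two anchors as in Lemma 5.3, with $4$-length less than $B$. Suppose that $W$ is a walk in $\hat D_4$ followed by a walk in $\hat D_3$. If $R$ meets no lane of class $4$, then $W$ meets no path of class $4$.*

(2) *Up to any mark of an ordinary $b$-junction, its two lanes in $\hat G$ meet no path of class $4$. Marks of distinct ordinary $b$-junctions on a common lane occur in the order of these junctions.*

*Proof.* (1) If the first piece meets a path of class $4$, apply Lemma 5.3 at its last such node. If the second piece does, apply the lemma at its first such node.

(2) On a middle or top lane, $\hat p_5-\hat p_3$ is nondecreasing as long as class $4$ is avoided. This follows from the feasibility of $\hat p_5$ for $\hat D_4$ and of $\hat p_3$ for $\hat D_3$. In $G$, the values of $p_5-p_3$ at successive ordinary $b$-junctions strictly increase.

By induction, the given mark therefore comes after the anchors on both lanes. Apply (1) to the walk that runs forward along the top lane to the mark and then backward along the middle lane. This proves the first assertion, and monotonicity gives the second. ■

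By symmetry, bottom and middle lanes avoid class $2$ up to any mark of an ordinary $a$-junction, and these marks occur in the correct order.

**Lemma 5.5.** *Let $e,e'$ be consecutive ordinary junctions on a bottom lane $L$. Assume that $e$, or the ordinary junction before it, has a mark. Let $W$ be a walk in $\hat D_3$ from a source anchor to $e'^*$, of $3$-length at most $B/2$. Assume that the anchor is joined to $e'$ by a route $R$ of at most ten lane segments, arriving along the middle lane.*

*Then $R$, continued backward along $L$ to $e$, is directed in $D_3$. If $W$ and $R$ have equal $3$-length, then $\hat L$, taken backward from $e'^*$ to some mark of $e$, lies in $\hat D_3$.*

*Proof.* Continue $W$ backward along $\hat L$ to a sink anchor. This continuation lies in $\hat D_2$. Let $z$ be its first node that is the assumed mark or is followed by an arc of a middle lane. Let $Z$ be the corresponding middle lane, and apply Lemma 5.3.

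The length after $z$ is at most the length after $e'^*$. Hence $Z$ cannot meet the route before the middle lane $Q$ of $e'$. If $Z=Q$, the length from $e'^*$ to $z$ is zero. The node after $z$ is then a mark of $e'$ that precedes $e'^*$ on $\hat L$, which is impossible.

Thus $Z$ occurs after $Q$, and Lemma 3.1(3) shows that it is the middle lane of $e$. This proves the first assertion. In the case of equal lengths, both inequalities of Lemma 5.3 are equalities, so $z$ is a mark of $e$. ■

**Lemma 5.6.** *Let $b_5,b_6,a_1$ be consecutive junctions on a middle lane, with $a_1$ settled. Every mark of $b_5$ or $b_6$ precedes $a_1^*$ on that lane.*

*Proof.* Otherwise, follow the top lane from an anchor to the mark, and then the middle lane backward to $a_1^*$. This walk lies in $\hat D_3$ by Lemma 5.4. The corresponding route runs forward along the middle lane, contrary to Lemma 5.5. ■

*Proof of Theorem 4.1.* We show that the next junction can be settled. By symmetry there are three cases.

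*Case 1: an odd $a$-junction $e$ with parent $e'$.* We construct in $\hat D_3$ a copy of a route from an anchor to $e'^*$.

If $e'$ has type $a_6$, let $b_1$ be the next junction on its middle lane. This junction has earlier time. Follow its top lane to $b_1^*$, and then go backward along the middle lane. The mirror image of Lemma 5.6 ensures that we reach $e'^*$.

If $e'$ has type $a_4$ or $a_2$, its parent is the next odd junction on its middle lane. Take the walk just described for that odd junction, followed by its walk (S1). Then go backward along the middle lane to $e'^*$. This recursion has depth at most two.

The ordinary junction before $e$ on the bottom lane has earlier time, and so has a mark. Lemma 5.5 now gives (S1).

*Case 2: an even $b$-junction $e$.* Let $H$ and $X$ be its top and middle lanes. Its parent $e'$ and grandparent $e''$ lie on a top lane $Q$. The junction $q$ before $e$ on $X$ is a settled $b$-junction.

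We first construct a walk $S$ lying in both $\hat D_3$ and $\hat D_4$. It starts at a mark of $e'$, passes through $\hat q$, and continues backward along $\hat X$ to a sink anchor. For types $b_2$ and $b_4$, simply go backward along $\hat X$.

For type $b_6$, use the junctions of (3.2). Go backward from $e'^*$ along the middle lane to $a_5^*$, as the mirror image of Lemma 5.6 permits. Preceded by $\hat Q$, this is a walk to which Lemma 5.5 applies. It therefore continues in $\hat D_3$ to a mark of $a_2$. Now go backward along $\hat X$, passing $a_1^*$ and $\hat q$ by Lemmas 5.4 and 5.6. Lemma 5.4(1) shows that this walk also lies in $\hat D_4$.

Consider the nodes of $S$ that are at $5$-length zero from its start and lie on $\hat Q$ no later than $\hat e''$. The start of $S$ is one of them. Let $z_0$ be the last one along $S$.

Follow the walks (S2) from a source anchor to $\hat e''$, go backward along $\hat Q$ to $z_0$, and continue along $S$. This walk has the same $5$-length as the corresponding route. From $z_0$ onward, let $z$ be the first node that equals $\hat q$ or is followed by an arc of a top lane.

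Apply Lemma 5.3 at $z$. As in Lemma 5.5, there are only two possibilities. Either the lane is $Q$, and $z$ is at length zero along $S$. Or the lane is $H$, and the length to $z$ equals the length of the route to $e$.

Suppose that the lane is $Q$. The next node $z'$ of $S$ is also at length zero, so it lies after $\hat e''$ on $\hat Q$. For types $b_2$ and $b_4$, the node $z'$ is a mark of $e'$, contrary to Lemma 5.4(2).

For type $b_6$, apply Lemma 5.4(1) to $\hat Q$ up to $z'$, followed by the rest of $S$. It shows that this part of $\hat Q$ lies in $\hat D_3$. Let $e'''$ be the parent of $e''$. Start from an anchor on the top lane of $e'''$ and follow that lane to $\hat e'''$. Go backward along the middle lane to $\hat e''$, forward along $\hat Q$ to $z'$, and along $S$ to $\hat q$.

This is a walk in $\hat D_3$ to $\hat X$ of length less than $B$. By Lemmas 5.2 and 3.3, $D_3$ has a path with boundedly many arcs from the anchor to $X$. But the unique such undirected path runs backward along $Q$ from $e''$ to $e'$, a contradiction.

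So the lane is $H$. It remains to show that $z$ lies on $\hat X$, which is clear except for type $b_6$. For that type, suppose that $z$ occurs on $S$ no later than $a_1^*$. The $3$-length and the $5$-length of $S$ up to $z$ both lie in $[0,3000]$. Hence $\hat p_5-\hat p_3$ at $z$ is within $3000$ of its value at $e'^*$, and $z$ comes after the anchor on $\hat H$.

By Lemma 5.4(1), following $\hat H$ to $z$ and then $S$ to $a_1^*$ gives a walk in $\hat D_3$. The corresponding route runs forward along $X$ from $e$ to $a_1$. This contradicts Lemma 5.5.

Thus $z\in\hat X\cap\hat H$. Equality of lengths makes $z$ a mark of $e$, and (S2) holds.

*Case 3: the auxiliary junction between $e$ and $e'$ on a bottom lane.* Let $Z$ be its lane of class $4$. Choose an even $a$-junction on the middle lane of $e$ whose time is smaller than that of $e$ by between $200$ and $400$. Let $e_0$ be its child. Form the following walk.

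1. Follow a top lane from an anchor to $b_1^*$, where $b_1$ is the first $b$-junction after $e'$ on its middle lane. Go backward along the middle lane to $e'^*$.
2. Follow the walk (S1) of $e$.
3. Go backward along the middle lane to the start of the walk (S1) of $e_0$, and follow that walk.
4. Go backward along the middle lane of $e_0$ to a sink anchor.

All junctions needed here are settled, including the first $b$-junction after $e$, because auxiliary junctions are treated with a delay. By Lemmas 5.4 and 5.6, the walk lies in $\hat D_3$, and its top and middle segments avoid class $4$.

The walk (S1) of $e_0$ meets class $4$, by (S3). Let $z$ be the first node of the whole walk on a path of class $4$. By Lemmas 5.3 and 3.1(3), the only such path through $z$ is $\hat Z$, and the lengths agree with those of the route.

In particular, $z$ is not the mark given by (S3) for $e_0$. It therefore lies on the walk (S1) of $e$, and is a mark of the auxiliary junction. This proves (S3).

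By induction every junction has a mark. At the marks of the junctions $a_1(t)$, the function $\hat p_1-\hat p_3$ takes positive values tending to zero as $t\to\infty$. But this function is bounded away from zero on $G^-$, and $\hat G$ has only finitely many other nodes. This contradiction completes the proof. ■

## 6 Concluding Remarks

The ground set $T$ comes from a cover of large girth and is enormous. We have not tried to determine the least number of terminals for which closedness fails.

The irrationality of $\lambda$ is essential to our argument. Each new distance is fixed by an integer combination of earlier ones, and these distances must tend to zero. We do not know whether the limit function can be chosen to have rational values. We also leave open whether one can decide, from its complete table of rational values, if an M-convex function is induced by a graph.

## A Proof of Lemma 2.3

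An additive constant can be supplied by an isolated edge, so we ignore constants.

(1) For each arc $e$, take vertices $e^-,e^+$ and an edge between them of weight $-w(e)$. Using this edge means that the arc carries no flow. Join $e^+$ to $e'^-$ with weight zero whenever the head of $e$ is the tail of $e'$. A terminal with a leaving arc $e$ becomes a new vertex joined to $e^-$ with weight zero. A terminal with an entering arc $e$ is identified with $e^+$. An isolated terminal is joined to a new nonterminal vertex. Matchings covering all nonterminals give flows with the same terminal vector, and every flow arises in this way.

(2) Split each edge into unit edges weighted by the successive differences of $\psi_e$, as in [12]. Then use the standard reduction to matchings [10]. Replace each nonterminal $z$ by $d(z)$ copies. Replace each unit edge by two adjacent new vertices, one for each end, and join each to all copies of its end. Put the weight on the edges at one end. Thus $f$ is a matching function.

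Its domain is constant-sum, so all matchings covering the nonterminals have the same size. They are maximum matchings, since augmentation uncovers no vertex. We now use the Gallai–Edmonds decomposition $(D,A,C)$ [10], following the unweighted argument of Edmonds and Fulkerson [1].

Every maximum matching is perfect on $C$, is near-perfect on each component of $D$, and matches $A$ into distinct components. For a component $U$ and $z\in U$, let $\omega(U,z)$ be the least weight of a perfect matching of $U-z$.

Create a node of supply $1$ for each component. Create a node of supply $-1$ for each vertex of $A$, and a separate one for each terminal. An edge $za$ with $z\in U$ and $a\in A$ gives an arc $(U,a)$ of cost $w(za)+\omega(U,z)$. A terminal $s\in U$ gives an arc $(U,s)$ of cost $\omega(U,s)$, used when $s$ is uncovered. The value function equals $f$ minus the least weight of a perfect matching of $C$. ■

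## B Proof of Lemma 3.4

We use the theorem of M. Hall [4] in the following form. If $C$ is a finitely generated subgroup of a free group $\Phi$ and $g\notin C$, then $g\notin CN$ for some normal subgroup $N$ of finite index.

Let $\Phi$ be the fundamental group of the lane graph, acting on its universal covering tree. The two chains give closed walks in the lane graph without backtracking, so they lift to lines in the tree.

Let $A$ be a vertex of the tree or one of these lines. Its stabilizer $C$ is trivial or cyclic, and has finitely many orbits on $A$. Hence the elements $g\notin C$ with $\operatorname{dist}(A,gA)\le K$ form finitely many double cosets $Cg_iC$. By Hall's theorem, some normal subgroup of finite index avoids all of them.

There are only finitely many choices of $A$ up to the action of $\Phi$. Let $N$ be the intersection of the corresponding subgroups, and let $\mathcal L$ be the quotient of the tree by $N$. The vertices $A$ give the girth bound for $\mathcal L$, and the lines give (2).

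Finally, a cycle of $G$ with at most $K$ arcs must change lanes. Consecutive changes occur at distinct junctions whose times differ by less than $mP$, and hence at distinct edges of $\mathcal L$. The cycle would give a closed walk without backtracking of length at most $K$ in $\mathcal L$, which is impossible. ■
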